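\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs,tabularx}
\usepackage[dvipsnames]{xcolor}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\supp}{\operatorname{supp}}
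\newcommand{\lowerstar}{\mathop{\underline{\partial}}}
\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}
\newcommand{\vmax}{\overline{v}}
\newcommand{\vmin}{\underline{v}}

\title{Every Basis Pair of a Linear Matroid Is Reversible:\\Fair Division Beyond Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that, in a matroid representable over any field, every pair of bases \((A,B)\) can be transformed into \((B,A)\) by symmetric exchanges of single elements. This statement is a common weakening of conjectures of Gabow and White. It was known in characteristic zero and in characteristic larger than the rank, but it was open for binary matroids, where White's conjecture is false. The proof shows that a Cauchy--Binet sum vanishes separately on each connected component of the exchange graph.

We apply the theorem to the division of indivisible items into bundles that must be independent in a common matroid. Suppose that the matroid is algebraic, which includes all linear matroids, and that a complete feasible allocation exists. Then one such allocation is envy-free up to one item (EF1) in each of two settings: two agents, at least one of whom has a monotone valuation; and any number of agents with arbitrary Boolean valuations. For algebraic matroids, this answers the two questions on matroid constraints raised by Shah and Verma. The case of non-algebraic matroids remains open, and we obtain no polynomial bound on the number of exchanges.
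\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

In many allocation problems, not every bundle can be handed out. Quotas may limit the number of items of each kind, a set of network links may have to be acyclic, or a set of coded packets may have to be linearly independent. Matroids describe all of these constraints. A basic question is whether they are compatible with fairness: if the items can be split into one independent set per agent, can this be done so that the allocation is envy-free up to one item (EF1)?

For nonadditive valuations the question is open even for two agents. The natural approach is a discrete form of cut-and-choose. Start from any feasible allocation, and trade items one at a time until the two bundles have changed places. The first agent's preference between the two sides must switch along the way, and at that point the second agent chooses. The difficulty is to keep both bundles independent throughout. Shah and Verma~\cite{shah-verma} showed that this difficulty cannot be avoided. A matroid guarantees EF1 for all pairs of Boolean valuations exactly when some feasible allocation can be reversed in this way, or, in their terminology, when its exchange graph has a \emph{self-complementary component}. They asked whether such a component always exists, and what happens with more than two agents.

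Reversal is also an old problem in matroid theory. A \emph{symmetric exchange} swaps one element of a basis \(A\) with one element of a basis \(B\) so that both remain bases. Gabow~\cite{gabow} conjectured in 1976 that \((A,B)\) can be turned into \((B,A)\) by \(|A\setminus B|\) symmetric exchanges. White~\cite{white} conjectured in 1980 that \((A,B)\) can be turned, in some number of exchanges, into every basis pair with the same union and intersection. Each conjecture implies that \((B,A)\) is reachable from \((A,B)\).

Two recent results frame this problem. Oki and Schwarcz~\cite{oki-schwarcz} proved that \((B,A)\) is reachable when the matroid is representable over a field whose characteristic is zero or larger than \(|A\setminus B|\). Larson~\cite{larson} disproved White's conjecture with a binary matroid whose exchange graph is disconnected. Thus, in small characteristic, reversal cannot be deduced from connectivity. One has to show that \((A,B)\) and \((B,A)\) lie in the same component even when there are several. We do so over every field.

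\subsection*{Our contributions}

The fair-division results below assume that at least one complete feasible allocation exists.

\medskip\textbf{Reversal over every field} (\Cref{sec:reversal}). In every linear matroid, every basis pair \((A,B)\) can be transformed into \((B,A)\) by symmetric exchanges. More generally, any set \(X\subseteq A\setminus B\) can be moved to the other side without ever moving an element of \(A\setminus X\) (\Cref{thm:reversal}). The main step is a determinant identity that holds on each component of the exchange graph (\Cref{thm:vanishing}). Its proof uses no averaging, and so it does not depend on the characteristic. As consequences, the ordered and unordered forms of White's exchange relation coincide for linear matroids (\Cref{cor:white}), and a general reconfiguration theorem of Oki and Schwarcz extends to all fields (\Cref{cor:framework}).

\textbf{Self-complementary components} (\Cref{sec:algebraic}). Every component of the exchange graph of a linear matroid is self-complementary. For an algebraic matroid, at least one component is (\Cref{thm:components}). We reduce an algebraic matroid to a linear matroid of the same characteristic, so this step needs \Cref{thm:reversal} over fields of small characteristic.

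\textbf{EF1 for two agents} (\Cref{sec:two}). Under any algebraic matroid, two agents admit a feasible EF1 allocation if one valuation is monotone or Boolean. The other valuation may be arbitrary. If both are arbitrary, envy can be eliminated by deleting at most one item from each of the two bundles (\Cref{thm:two}).

\textbf{EF1 for any number of Boolean agents} (\Cref{sec:many}). Under any algebraic matroid, any number of agents with Boolean valuations admit a feasible EF1 allocation (\Cref{thm:many}). The valuations need not be identical, monotone, or normalized. This also gives a minimax share guarantee, up to one item, for arbitrary real valuations (\Cref{cor:share}).

\section{Related work}

\paragraph{Exchanging bases.}
Brylawski~\cite{brylawski}, Greene~\cite{greene}, and Woodall~\cite{woodall} proved that every \(X\subseteq A\setminus B\) can be exchanged, all at once, with some \(Y\subseteq B\setminus A\). Greene and Magnanti~\cite{greene-magnanti} and Kotlar and Ziv~\cite{kotlar-ziv} asked whether \(|X|\) symmetric exchanges suffice to carry out such an exchange; Gabow's conjecture is the case \(X=A\setminus B\). White's conjecture for pairs is known for split matroids~\cite{berczi-schwarcz}, for regular matroids~\cite{berczi-matravolgyi-schwarcz}, and for further classes; see~\cite{larson,ercan}.

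The work closest to ours is that of Oki and Schwarcz~\cite[Theorem~1.8]{oki-schwarcz}. They show that \(X\) can be moved by some sequence of symmetric exchanges if the matroid is representable over a field whose characteristic is not in \(\{2,\ldots,|X|\}\). The idea of restricting a product of two determinants to the reachable pairs appears in their paper. Our contribution is the argument that removes the condition on the characteristic; \Cref{rem:averaging} explains the obstacle.

\paragraph{EF1 under matroid constraints.}
This line of work was started by Biswas and Barman~\cite{biswas-barman}, and most of it concerns additive valuations. Results for nonidentical additive valuations under special matroids appear in~\cite{biswas-barman,dror,cookson-shah}. For identical additive valuations, B\'erczi, Liu, Reis, and Tarnawski~\cite{weighted} obtain EF1 under every matroid, building on the equitability theorem of Akrami, Liu, Raj, and V\'egh~\cite{equitable}. Their result and ours are incomparable: they allow every matroid, while we allow nonadditive valuations. Without constraints, EF1 for Boolean valuations follows from~\cite{berczi2024,bhaskar}, as observed in~\cite{shah-verma}. \Cref{tab:known} lists the closest results.

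\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}p{0.27\textwidth}>{\raggedright\arraybackslash}Xl@{}}
\toprule
Agents & Valuations & Matroid & Source\\
\midrule
Any number & Identical additive & Any & \cite{weighted}\\
Two & Boolean & Strongly base-orderable, split, or regular, with the items forming two disjoint bases & \cite{shah-verma}\\
Two & Boolean & Linear in characteristic zero & \cite{shah-verma} with \cite{oki-schwarcz}\\
\midrule
Two & One monotone or Boolean, the other arbitrary & Algebraic, in any characteristic & \Cref{thm:two}\\
Any number & Boolean & Algebraic, in any characteristic & \Cref{thm:many}\\
\bottomrule
\end{tabularx}
\caption{Existence of complete feasible EF1 allocations under a common matroid constraint.}
\label{tab:known}
\end{table}

\section{Preliminaries}
\label{sec:preliminaries}

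We follow the notation of~\cite{shah-verma}. We write \(S+e\) for \(S\cup\{e\}\) and \(S-e\) for \(S\setminus\{e\}\), and \(\ind{\cdot}\) for the indicator of a statement.

\subsection{Matroids and the exchange graph}

Let \(\cK\) be a matroid on a finite set \(M\) of items; we refer to Oxley~\cite{oxley} for standard facts. The matroid is \emph{linear} if its items can be labeled by vectors over some field so that independence means linear independence. Restrictions and contractions of a linear matroid are linear over the same field. The matroid is \emph{algebraic} if its items can be labeled by elements of a field extension so that independence means algebraic independence over the ground field. Every linear matroid is algebraic. The converse fails, for instance for the non-Pappus matroid~\cite{lindstrom}.

A \emph{symmetric exchange} replaces a pair of bases \((A,B)\) by a pair of bases \((A-a+b,\,B-b+a)\), where \(a\in A\setminus B\) and \(b\in B\setminus A\). It preserves \(A\cap B\) and \(A\cup B\).

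The \emph{lower star} of a set \(S\) is \(\lowerstar S=\{S\}\cup\{S-e:e\in S\}\). The vertices of the \emph{exchange graph} \(H_{\cK}\) are the sets \(X\subseteq M\) for which \(X\) and \(M\setminus X\) are both independent. Two vertices are adjacent if their lower stars meet or the lower stars of their complements meet. Complementation is an automorphism of \(H_{\cK}\). A component is \emph{self-complementary} if it is mapped to itself, which happens as soon as it contains one vertex together with its complement.

\subsection{Valuations and fairness}

Each agent \(i\in N=\{1,\ldots,n\}\) has a valuation \(v_i:2^M\to\bR\), with no condition on \(v_i(\varnothing)\). A valuation is \emph{monotone} if it is nondecreasing or nonincreasing under inclusion, and \emph{Boolean} if its values lie in \(\{0,1\}\). A \emph{feasible allocation} is a partition \((A_1,\ldots,A_n)\) of \(M\) into independent sets, some of which may be empty. In particular, feasible allocations are always complete. For a valuation \(v\), put
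\[
\vmax(S)=\max_{T\in\lowerstar S}v(T),\qquad \vmin(S)=\min_{T\in\lowerstar S}v(T).
\]

\begin{definition}
An allocation is \emph{EF1} if for all \(i\ne j\) there is \(S\subseteq A_i\cup A_j\) with \(|S|\le1\) and \(v_i(A_i\setminus S)\ge v_i(A_j\setminus S)\). It is \emph{EF\([1,1]\)} if \(\vmax_i(A_i)\ge\vmin_i(A_j)\) for all \(i\ne j\).
\end{definition}

\begin{proposition}
\label{prop:one-deletion}
Let \(v\) be monotone or Boolean, and let \(X,Y\) be disjoint sets with \(\vmax(X)\ge\vmin(Y)\). Then \(v(X\setminus S)\ge v(Y\setminus S)\) for some \(S\subseteq X\cup Y\) with \(|S|\le1\).
\end{proposition}
\begin{proof}
If \(v\) is nondecreasing, then \(\vmax(X)=v(X)\), so no deletion from \(X\) is needed. If \(v\) is nonincreasing, then \(\vmin(Y)=v(Y)\), so no deletion from \(Y\) is needed. If \(v\) is Boolean, then either \(\vmax(X)=1\ge v(Y)\) or \(\vmin(Y)=0\le v(X)\).
\end{proof}

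\section{Reversing Basis Pairs Over Every Field}
\label{sec:reversal}

This section proves our main theorem.

\begin{theorem}[Reversal]
\label{thm:reversal}
Let \(A\) and \(B\) be bases of a matroid that is representable over some field, and let \(X\subseteq A\setminus B\). For some \(Y\subseteq B\setminus A\), there is a sequence of symmetric exchanges that transforms \((A,B)\) into
\[
\bigl((A\setminus X)\cup Y,\ (B\setminus Y)\cup X\bigr)
\]
and never moves an element of \(A\setminus X\). In particular, \((A,B)\) can be transformed into \((B,A)\).
\end{theorem}

We assign a nonzero weight to each basis pair and show that the weights cancel on every component of the exchange graph, even after some elements are fixed in place. Inclusion--exclusion then produces the required pair. Fixing an element destroys the symmetry between the two sides, so we first pass to a setting that is closed under this operation.

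\subsection{Orthogonal systems}

Fix a field \(\bF\).

\begin{definition}
An \emph{orthogonal system} of dimension \(k\ge1\) consists of a finite set \(E\), two \(k\)-dimensional \(\bF\)-vector spaces \(U\) and \(W\), and vectors \(u_e\in U\), \(w_e\in W\) for \(e\in E\), such that \(\sum_{e\in E}u_e\otimes w_e=0\). Equivalently,
\begin{equation}
\label{eq:orth}
\sum_{e\in E}\lambda(w_e)\,u_e=0\qquad\text{for every linear functional \(\lambda\) on \(W\).}
\end{equation}
\end{definition}

Fix a determinant form on each of \(U\) and \(W\). The \emph{weight} of a \(k\)-set \(B=\{e_1,\ldots,e_k\}\subseteq E\) is
\[
f(B)=\det(u_{e_1},\ldots,u_{e_k})\,\det(w_{e_1},\ldots,w_{e_k}),
\]
which does not depend on the order of the elements. Call \(B\) a \emph{common basis} if \(f(B)\ne0\). Two common bases are \emph{adjacent} if they share \(k-1\) elements. A family \(\cC\) of common bases is \emph{closed} if it contains every common basis adjacent to one of its members, that is, if it is a union of connected components. Let \(f_{\cC}\) equal \(f\) on \(\cC\) and zero on all other \(k\)-sets. For \(Y\subseteq E\), let \(U_Y\) and \(W_Y\) be the spans of \(\{u_e:e\in Y\}\) and \(\{w_e:e\in Y\}\).

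\begin{lemma}[Contraction]
\label{lem:contraction}
Let \(Y\) be a proper subset of a common basis. The images of the vectors \(u_e\) and \(w_e\), for \(e\in E\setminus Y\), in \(U/U_Y\) and \(W/W_Y\) form an orthogonal system of dimension \(k-|Y|\). For suitable determinant forms, its weight function is \(S\mapsto f(Y\cup S)\).
\end{lemma}
\begin{proof}
Apply the two quotient maps to \(\sum_e u_e\otimes w_e=0\); the terms with \(e\in Y\) become zero. The vectors indexed by \(Y\) are independent in both spaces. Fixing them as the first \(|Y|\) arguments of each determinant therefore defines determinant forms on the quotients, and these give the stated weights.
\end{proof}

Call \(B\subseteq E\) a \emph{\(W\)-basis} if \((w_e)_{e\in B}\) is a basis of \(W\). For \(w\in W\), let \(\supp_B(w)\subseteq B\) be the set of elements with nonzero coefficients in the expansion of \(w\) in this basis.

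\begin{lemma}
\label{lem:support}
For every \(W\)-basis \(B\), every \(T\subseteq B\), and every \(w\in W\),
\[
\ind{B\setminus T\subseteq\supp_B(w)}=\sum_{Y:\ T\subseteq Y\subseteq B}(-1)^{k-|Y|}\,\ind{w\in W_Y}.
\]
\end{lemma}
\begin{proof}
Put \(z_e=\ind{e\notin\supp_B(w)}\). The left side is \(\prod_{e\in B\setminus T}(1-z_e)\). Expand this product and use \(\ind{w\in W_Y}=\prod_{e\in B\setminus Y}z_e\).
\end{proof}

\subsection{The weights cancel on every component}

\begin{definition}
A function \(g\) from the \(k\)-subsets of \(E\) to \(\bF\) is \emph{balanced} if \(\sum_{B\supseteq Y}g(B)=0\) for every \(Y\subseteq E\) with \(|Y|<k\), including \(Y=\varnothing\).
\end{definition}

The Cauchy--Binet formula and \Cref{lem:contraction} show that \(f\) is balanced. The next theorem says that no cancellation between different components is needed for this.

\begin{theorem}[Componentwise cancellation]
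\label{thm:vanishing}
In every orthogonal system over every field, \(f_{\cC}\) is balanced for every closed family \(\cC\).
\end{theorem}

\begin{remark}
\label{rem:averaging}
If the sums vanish for all singletons \(Y\), adding them gives \(k\sum_B f_{\cC}(B)=0\). This completes an induction in characteristic zero, but gives nothing when the characteristic divides \(k\). For example, over \(\bF_2\), the function equal to one on the three edges of a triangle sums to zero at every vertex, yet has total one. The proof below therefore uses the vectors themselves, and not only the linear relations among the weights.
\end{remark}

\begin{proof}[Proof of \Cref{thm:vanishing}]
We use induction on \(k\). Write
\[
\sigma(Y)=\sum_{B\supseteq Y}f_{\cC}(B),
\]
so that \(\sigma(Y)=f_{\cC}(Y)\) when \(|Y|=k\). We may assume that \(\cC\) is nonempty. If \(k=1\), all common bases are adjacent, so \(f_{\cC}=f\). Identifying \(U\) and \(W\) with \(\bF\), we get \(\sigma(\varnothing)=\sum_e u_ew_e=0\).

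Let \(k\ge2\). We first note that
\begin{equation}
\label{eq:links}
\sigma(Y)=0\qquad\text{whenever } 0<|Y|<k.
\end{equation}
This is clear if no common basis contains \(Y\). Otherwise \(\{B\setminus Y:Y\subseteq B\in\cC\}\) is a closed family in the system of \Cref{lem:contraction}. That system has dimension between \(1\) and \(k-1\), so the induction hypothesis applies.

It remains to show that \(\sigma(\varnothing)=0\). Fix an element \(x\) of some member of \(\cC\); then \(u_x\ne0\) and \(w_x\ne0\). Let \(\cZ\) be the family of \((k+1)\)-sets \(C\ni x\) all of whose \(k\)-subsets are \(W\)-bases. For a \(W\)-basis \(B\) and \(e\in E\), we have
\begin{equation}
\label{eq:full}
\supp_B(w_e)=B\quad\Longleftrightarrow\quad e\notin B\text{ and every \(k\)-subset of \(B+e\) is a \(W\)-basis}.
\end{equation}
Here the left side forces \(e\notin B\) because \(k\ge2\).

\medskip\emph{Step 1: the sum can be restricted to the sets \(C-x\) with \(C\in\cZ\).}
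By \eqref{eq:full} and \Cref{lem:support} with \(T=\varnothing\),
\[
\sum_{C\in\cZ}f_{\cC}(C-x)
=\sum_{B\in\cC}f(B)\,\ind{\supp_B(w_x)=B}
=\sum_{|Y|\le k}(-1)^{k-|Y|}\,\ind{w_x\in W_Y}\,\sigma(Y).
\]
The term \(Y=\varnothing\) vanishes because \(w_x\ne0\). The terms with \(0<|Y|<k\) vanish by \eqref{eq:links}. A term with \(|Y|=k\) equals \(f_{\cC}(Y)\), since \(W_Y=W\) for \(Y\in\cC\). Hence
\begin{equation}
\label{eq:step1}
\sigma(\varnothing)=\sum_{C\in\cZ}f_{\cC}(C-x).
\end{equation}

\medskip\emph{Step 2: an identity for each \(C\in\cZ\).}
Suppose that \(x\in Y\), that \((w_y)_{y\in Y}\) is linearly independent, and that \(w_e\in W_Y\). Let \(\alpha_Y(e)\) be the coefficient of \(w_x\) in the expansion of \(w_e\) in terms of \((w_y)_{y\in Y}\). This coefficient does not change when \(Y\) is enlarged to a \(W\)-basis.

Let \(C=\{x,e_1,\ldots,e_k\}\in\cZ\). Put \(p=\det(u_{e_1},\ldots,u_{e_k})\) and \(q=\det(w_{e_1},\ldots,w_{e_k})\). Let \(p_i\) and \(q_i\) be the same determinants with \(e_i\) replaced by \(x\). Thus \(f(C-x)=pq\) and \(f(C-e_i)=p_iq_i\). Cramer's rule in the two spaces gives
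\[
p\,u_x=\sum_{i=1}^k p_i\,u_{e_i},\qquad q=\alpha_{C-e_i}(e_i)\,q_i\quad(1\le i\le k).
\]
The first equation is the adjugate identity, and it holds also when \(p=0\). Multiplying it by \(q\) yields
\[
f(C-x)\,u_x=\sum_{e\in C-x}f(C-e)\,\alpha_{C-e}(e)\,u_e.
\]
Any two common bases contained in \(C\) are adjacent. Since \(\cC\) is closed, it contains all of them or none of them. In either case we may replace \(f\) by \(f_{\cC}\):
\begin{equation}
\label{eq:step2}
f_{\cC}(C-x)\,u_x=\sum_{e\in C-x}f_{\cC}(C-e)\,\alpha_{C-e}(e)\,u_e.
\end{equation}

\medskip\emph{Step 3: summing over \(\cZ\).}
By \eqref{eq:full}, the substitution \(A=C-e\) matches the pairs \((C,e)\) with \(C\in\cZ\) and \(e\in C-x\) one to one with the pairs \((A,e)\) in which \(A\) is a \(W\)-basis containing \(x\) and \(\supp_A(w_e)=A\). So \eqref{eq:step1} and \eqref{eq:step2} give
\[
\sigma(\varnothing)\,u_x=\sum_{A\in\cC:\ x\in A}f(A)\sum_{e\in E}\ind{\supp_A(w_e)=A}\,\alpha_A(e)\,u_e.
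\]
We have \(\alpha_A(e)=0\) unless \(x\in\supp_A(w_e)\). The indicator can therefore be replaced by \(\ind{A-x\subseteq\supp_A(w_e)}\). Expand the latter by \Cref{lem:support} with \(T=\{x\}\). If \(x\in Y\subseteq A\) and \(w_e\in W_Y\), then \(\alpha_A(e)=\alpha_Y(e)\), which does not depend on \(A\). Changing the order of summation, we obtain
\begin{equation}
\label{eq:step3}
\sigma(\varnothing)\,u_x=\sum_{Y}(-1)^{k-|Y|}\,\sigma(Y)\sum_{e\in E:\ w_e\in W_Y}\alpha_Y(e)\,u_e,
\end{equation}
where \(Y\) ranges over the sets containing \(x\) for which \((w_y)_{y\in Y}\) is linearly independent.

Every term of \eqref{eq:step3} is zero. If \(|Y|<k\), then \(\sigma(Y)=0\) by \eqref{eq:links}, because \(x\in Y\). If \(|Y|=k\), then the inner sum runs over all of \(E\), and \(\alpha_Y(e)\) is the value at \(w_e\) of a fixed linear functional on \(W\). The inner sum then vanishes by \eqref{eq:orth}. Thus \(\sigma(\varnothing)\,u_x=0\), and \(u_x\ne0\) gives \(\sigma(\varnothing)=0\).
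\end{proof}

\subsection{\texorpdfstring{Proof of \Cref{thm:reversal}}{Proof of Theorem 1}}

We need one consequence of being balanced.

\begin{lemma}
\label{lem:escape}
Let \(g\) be balanced, let \(g(A)\ne0\), and let \(X\subseteq A\). Then \(g(S)\ne0\) for some \(S\) with \(S\cap A=A\setminus X\).
\end{lemma}
\begin{proof}
By inclusion--exclusion,
\[
\sum_{S:\ S\cap A=A\setminus X}g(S)=\sum_{T\subseteq X}(-1)^{|T|}\sum_{S\supseteq(A\setminus X)\cup T}g(S).
\]
The inner sum on the right vanishes unless \(T=X\). So the left side equals \((-1)^{|X|}g(A)\ne0\).
\end{proof}

\begin{proof}[Proof of \Cref{thm:reversal}]
We may assume that \(X\ne\varnothing\). Contract \(A\cap B\) and delete the items outside \(A\cup B\). Symmetric exchanges in this minor are symmetric exchanges in the original matroid once \(A\cap B\) is added back to both bases. We may therefore assume that \(A\) and \(B\) are disjoint and that the ground set is \(E=A\cup B\).

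Represent the matroid by a matrix \(P=[\,I\mid D\,]\), with the first block indexed by \(A\) and the second by \(B\). The matrix \(Q=[\,-D^{\mathsf T}\mid I\,]\) represents the dual matroid~\cite[Section~2.2]{oxley}, and \(PQ^{\mathsf T}=0\). Hence the columns \(u_e\) of \(P\) and \(w_e\) of \(Q\) form an orthogonal system. Its common bases are the sets \(S\) for which \(S\) and \(E\setminus S\) are both bases of the matroid. Passing to an adjacent common basis is a symmetric exchange of the pair \((S,E\setminus S)\).

Contract \(A\setminus X\) in this system, as in \Cref{lem:contraction}. The set \(X\) is a common basis of the contracted system; let \(\cC\) be its connected component. By \Cref{thm:vanishing}, the weight function restricted to \(\cC\) is balanced. By \Cref{lem:escape}, some \(Y\in\cC\) is disjoint from \(X\), and so \(Y\subseteq B\). Take a path from \(X\) to \(Y\) in \(\cC\) and add \(A\setminus X\) to each of its sets. This is the required sequence of symmetric exchanges. For \(X=A\) it ends at \((B,A)\).
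\end{proof}

\subsection{Two consequences for basis exchange}

White's conjectures for sequences of bases have an ordered form and an unordered form, depending on whether the bases may be permuted freely; see~\cite[Conjecture~1.1]{larson}. For linear matroids the distinction disappears.

\begin{corollary}
\label{cor:white}
In a linear matroid, suppose that one sequence of bases can be obtained from another by symmetric exchanges between pairs of entries and by permutations of the entries. Then it can be obtained by symmetric exchanges alone.
\end{corollary}
\begin{proof}
By \Cref{thm:reversal}, each transposition can be carried out by symmetric exchanges.
\end{proof}

Oki and Schwarcz derive a family of exchange properties from one general statement, and prove its reconfiguration version in characteristic zero~\cite[Theorem~1.11]{oki-schwarcz}. \Cref{thm:vanishing} gives that version over every field. As in their work, we use a standard expansion in noncrossing matchings, whose proof we include.

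\begin{corollary}
\label{cor:framework}
Let \(A,B\) be bases of a matroid representable over a field \(\bF\). Suppose that coefficients \(c(X,Y)\in\bF\), for \(X\subseteq A\setminus B\) and \(Y\subseteq B\setminus A\) with \(|X|=|Y|\), satisfy
\[
\sum_{X\subseteq A\setminus B}c(X,\phi(X))=1\qquad\text{for every bijection }\phi:A\setminus B\to B\setminus A.
\]
Then there are \(X,Y\) with \(c(X,Y)\ne0\) such that \(((A\setminus X)\cup Y,\,(B\setminus Y)\cup X)\) can be reached from \((A,B)\) by symmetric exchanges.
\end{corollary}
\begin{proof}
The case \(A=B\) is trivial. As before, assume that \(A\) and \(B\) partition the ground set, and put \(r=|A|\ge1\). For a bijection \(\phi:A\to B\), let \(g_\phi\) take the value \((-1)^{|X|}\) on \((A\setminus X)\cup\phi(X)\) for \(X\subseteq A\), and zero on all other \(r\)-sets. This function is balanced: a set of size less than \(r\) misses some pair \(\{a,\phi(a)\}\), and switching the choice within that pair reverses the sign.

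We claim that the functions \(g_\phi\) span the balanced functions. Number the items \(1,\ldots,2r\), with \(A\) in the odd positions. Say that \(S\) precedes \(S'\) if the least element of their symmetric difference lies in \(S\). Let \(g\ne0\) be balanced, and let \(S\) be the first set with \(g(S)\ne0\).

Every suffix \(R=\{t,\ldots,2r\}\) satisfies \(|R\cap S|\le|R\setminus S|\). Otherwise, apply \Cref{lem:escape} to \(S\) and its subset \(R\cap S\). The resulting set \(S'\) has \(g(S')\ne0\) and \(S\setminus S'=R\cap S\). Its new elements do not all fit in \(R\setminus S\), so one of them is less than \(t\). Then \(S'\) precedes \(S\), a contradiction.

Writing an opening bracket at each element of \(S\) and a closing bracket elsewhere thus gives a well-formed bracket sequence. Matched brackets occupy positions of opposite parity, so they define a bijection \(\phi:A\to B\). The first set on which \(g_\phi\) is nonzero is \(S\). Subtracting a suitable multiple of \(g_\phi\) from \(g\) gives a balanced function that vanishes on \(S\) and on all earlier sets. Repeating this proves the claim.

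By the hypothesis on \(c\), the identity
\[
g(A)=\sum_{X,Y}(-1)^{|X|}\,c(X,Y)\,g\bigl((A\setminus X)\cup Y\bigr)
\]
holds for each \(g_\phi\), and hence for every balanced \(g\). Apply it to \(f_{\cC}\), where \(\cC\) is the component of \(A\) in the system formed by the matrices \(P\) and \(Q\) above. The left side is nonzero, so some term on the right is nonzero.
\end{proof}

\section{Self-Complementary Components}
\label{sec:algebraic}

We now answer the question of Shah and Verma for algebraic matroids.

\begin{theorem}
\label{thm:components}
Let \(\cK\) be a matroid whose ground set can be partitioned into two independent sets. If \(\cK\) is linear, then every component of \(H_{\cK}\) is self-complementary. If \(\cK\) is algebraic, then at least one component is.
\end{theorem}

The proof uses two lemmas, which we also need in \Cref{sec:fair}. The first passes from bases to independent sets, and the second from linear to algebraic matroids.

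\subsection{Reversing independent sets}

\begin{lemma}
\label{lem:path}
Let \(I\) and \(J\) be disjoint independent sets of a linear matroid. There are partitions
\[
(I,J)=(X_0,Y_0),\ (X_1,Y_1),\ \ldots,\ (X_\ell,Y_\ell)=(J,I)
\]
of \(I\cup J\) into two independent sets such that each step transfers one item or swaps two items. In particular, for \(0\le t<\ell\),
\[
X_t\cap X_{t+1}\in\lowerstar X_t\cap\lowerstar X_{t+1}
\qquad\text{and}\qquad
Y_t\cap Y_{t+1}\in\lowerstar Y_t\cap\lowerstar Y_{t+1}.
\]
\end{lemma}
\begin{proof}
Restrict the matroid to \(I\cup J\). Choose \(J'\subseteq J\) and \(I'\subseteq I\) so that \(A=I\cup J'\) and \(B=J\cup I'\) are bases. By \Cref{thm:reversal}, symmetric exchanges lead from \((A,B)\) to \((B,A)\) through basis pairs \((A_t,B_t)\). All these pairs have union \(I\cup J\) and intersection \(I'\cup J'\). So the pairs \((A_t\setminus J',\,B_t\setminus I')\) are partitions of \(I\cup J\) into independent sets, and consecutive ones differ by a swap. They lead from \((I,J)\) to
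\[
\bigl((J\setminus J')\cup I',\ (I\setminus I')\cup J'\bigr).
\]
Now transfer the items of \(I'\cup J'\) to the opposite side, one at a time. During these transfers the first set stays inside \(B\) and the second inside \(A\), so both remain independent. The last partition is \((J,I)\).
\end{proof}

\subsection{From algebraic to linear matroids}

A matroid that is algebraic in characteristic zero is linear, by a theorem of Ingleton~\cite{ingleton}. In positive characteristic we use the Lindstr\"om valuation of Bollen, Draisma, and Pendavingh. They work over an algebraically closed ground field. This is no restriction, since passing to the algebraic closure preserves algebraic independence. For \(\beta\in\bR^M\), write \(\beta(B)=\sum_{e\in B}\beta_e\).

\begin{proposition}[Bollen, Draisma, and Pendavingh~\cite{flocks}]
\label{prop:flocks}
Let \(\cK\) be algebraic in positive characteristic, with family of bases \(\cB\). There is a function \(\nu:\cB\to\bZ\) with the following properties.
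\begin{enumerate}[label=\textup{(\alph*)}]
\item For all \(B,B'\in\cB\) and \(i\in B\setminus B'\), there is \(j\in B'\setminus B\) such that \(B-i+j\) and \(B'+i-j\) are bases and \(\nu(B)+\nu(B')\ge\nu(B-i+j)+\nu(B'+i-j)\).
\item For every \(\beta\in\bZ^M\), the bases that maximize \(\beta(B)-\nu(B)\) are the bases of a linear matroid on \(M\).
\end{enumerate}
\end{proposition}

\begin{lemma}
\label{lem:linearize}
Let \(\cK\) be an algebraic matroid whose ground set \(M\) can be partitioned into \(n\) independent sets. There is a linear matroid \(\cK'\) on \(M\) such that every independent set of \(\cK'\) is independent in \(\cK\), and \(M\) can be partitioned into \(n\) independent sets of \(\cK'\).
\end{lemma}
\begin{proof}
In characteristic zero take \(\cK'=\cK\). Otherwise let \(\nu\) be as in \Cref{prop:flocks}. Extend the \(n\) independent sets to bases, and let \(z\in\bR^M\) be the average of their incidence vectors. Then \(z_e\ge1/n\) for every \(e\in M\).

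Write \(z\) as a convex combination \(\sum_{B\in\cB}\lambda_B\mathbf 1_B\) of incidence vectors so as to minimize \(\sum_B\lambda_B\nu(B)\). By linear programming duality, there are \(\gamma\in\bR^M\) and \(\delta\in\bR\) such that \(\gamma(B)+\delta\le\nu(B)\) for all \(B\in\cB\), with equality when \(\lambda_B>0\). Put \(\beta_e=\lfloor\gamma_e\rfloor\) and \(h(B)=\beta(B)-\nu(B)\).

We claim that every \(B\) with \(\lambda_B>0\) maximizes \(h\). For each basis \(B-i+j\), we have
\[
\gamma_i-\gamma_j\ge\nu(B)-\nu(B-i+j).
\]
The right side is an integer, so the same inequality holds for \(\beta\). That is, \(h(B-i+j)\le h(B)\). Now choose a maximizer \(B'\) of \(h\) with \(|B\setminus B'|\) as small as possible. If \(B'\ne B\), property~(a) gives \(i\in B\setminus B'\) and \(j\in B'\setminus B\) with
\[
h(B)+h(B')\le h(B-i+j)+h(B'+i-j)\le h(B)+h(B'+i-j).
\]
Then \(B'+i-j\) is a maximizer closer to \(B\), a contradiction. This proves the claim.

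Let \(\cK'\) be the linear matroid given by property~(b), and let \(r'\) be its rank function. Its bases are bases of \(\cK\). By the claim, every \(S\subseteq M\) satisfies
\[
\frac{|S|}{n}\le z(S)=\sum_B\lambda_B\,|B\cap S|\le r'(S).
\]
By Edmonds' matroid partition theorem~\cite{edmonds}, these inequalities imply that \(M\) can be partitioned into \(n\) independent sets of \(\cK'\).
\end{proof}

\begin{proof}[Proof of \Cref{thm:components}]
If \(\cK\) is linear, \Cref{lem:path} joins every vertex of \(H_{\cK}\) to its complement. If \(\cK\) is algebraic, apply \Cref{lem:linearize} with \(n=2\). The graph \(H_{\cK'}\) is a nonempty subgraph of \(H_{\cK}\), and each of its vertices is joined to its complement by a path.
\end{proof}

\section{EF1 Under Algebraic Matroid Constraints}
\label{sec:fair}

By \Cref{lem:linearize}, an algebraic constraint that admits a feasible allocation can be tightened to a linear constraint that still admits one. It is therefore enough to prove the two theorems of this section for linear matroids.

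\subsection{Two agents}
\label{sec:two}

The following proof is the cut-and-choose argument of Shah and Verma~\cite{shah-verma}, adapted to real values.

\begin{theorem}
\label{thm:two}
Consider two agents with arbitrary real valuations and a common algebraic matroid that admits a feasible allocation. Then a feasible EF\([1,1]\) allocation exists. If at least one of the valuations is monotone or Boolean, then a feasible EF1 allocation exists.
\end{theorem}
\begin{proof}
Assume that the matroid is linear. If some valuation is monotone or Boolean, let it be \(v_1\). Write \(X\prec Y\) if \(\vmax_1(X)<\vmin_1(Y)\); the relations \(X\prec Y\) and \(Y\prec X\) cannot both hold. Apply \Cref{lem:path} to a feasible allocation.

Suppose that for every \(t\), either \(X_t\prec Y_t\) or \(Y_t\prec X_t\). The direction is different at the two ends of the sequence, so it changes at some step. By symmetry, assume that \(X_t\prec Y_t\) and \(Y_{t+1}\prec X_{t+1}\). Then
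\[
v_1(X_t\cap X_{t+1})<v_1(Y_t\cap Y_{t+1})<v_1(X_t\cap X_{t+1}),
\]
which is impossible. Hence neither relation holds for some \(t\).

Give agent \(2\) a most preferred bundle among \(X_t\) and \(Y_t\), and give agent \(1\) the other. Agent \(2\) has no envy, and \(\vmax_1(A_1)\ge\vmin_1(A_2)\). So the allocation is EF\([1,1]\). If \(v_1\) is monotone or Boolean, it is EF1 by \Cref{prop:one-deletion}.
\end{proof}

\begin{remark}
Some condition on the valuations is needed for EF1. Suppose that there are two items, that each agent may hold at most one, and that both agents value them additively at \(1\) and \(-1\). The holder of the second item remains envious after either single deletion.
\end{remark}

\subsection{Any number of Boolean agents}
\label{sec:many}

For Boolean valuations, reversing two bundles at a time is enough to handle any number of agents. Following~\cite{shah-verma}, call a bundle \(S\) \emph{unsafe} for agent \(i\) if \(\vmax_i(S)=0\), and \emph{robust} for her if \(\vmin_i(S)=1\). We say that she \emph{accepts} \(S\) if it is not unsafe for her. By \Cref{prop:one-deletion}, an allocation is EF1 if every agent either accepts her own bundle or finds no other bundle robust.

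The proof combines a moving-knife step in the style of Dubins and Spanier~\cite{dubins-spanier} with a use of Hall's theorem that is familiar from envy-free matchings~\cite{aigner-horev} and from the peel-and-match algorithm of~\cite{shah-verma}.

\begin{theorem}
\label{thm:many}
Consider any number of agents with arbitrary Boolean valuations and a common algebraic matroid that admits a feasible allocation. Then a feasible EF1 allocation exists.
\end{theorem}
\begin{proof}
Assume that the matroid is linear. We use induction on \(n\); the case \(n=1\) is trivial. Let \(P_1,\ldots,P_n\) be a partition of \(M\) into independent sets. If no agent accepts any of these bundles, then none of them is robust for any agent, and every assignment is EF1.

Otherwise we shall find, possibly after changing the partition, a nonempty set \(Q\) of agents and distinct bundles for them such that
\begin{enumerate}[label=(\roman*)]
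\item every agent in \(Q\) accepts her bundle, and
\item none of these bundles is robust for an agent outside \(Q\).
\end{enumerate}
This is enough. If \(Q=N\), we are done by~(i). If not, the remaining \(n-|Q|\) bundles form a feasible allocation of their union to \(N\setminus Q\), and the restriction of the matroid to that union is linear. Divide the union by the induction hypothesis. Agents in \(Q\) have no EF1 violation, by~(i). The other agents have none toward \(Q\), by~(ii), and none among themselves.

\medskip\emph{Case 1: every bundle is accepted by some agent.}
For \(L\subseteq\{1,\ldots,n\}\), let \(\Gamma(L)\) be the set of agents who accept \(P_j\) for some \(j\in L\). Choose an inclusion-minimal nonempty \(L\) with \(|\Gamma(L)|\le|L|\). It exists because \(\{1,\ldots,n\}\) satisfies the inequality. Every nonempty proper subset \(L'\) of \(L\) has \(|\Gamma(L')|>|L'|\). Moreover, \(|\Gamma(L)|\ge|L|\). For \(|L|=1\) this is the assumption of the case, and for larger \(L\) it follows by considering a subset of size \(|L|-1\).

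By Hall's theorem, the bundles indexed by \(L\) can be matched one to one with the agents of \(Q=\Gamma(L)\) so that each agent accepts her bundle. These bundles are unsafe for all agents outside \(Q\). So (i) and~(ii) hold.

\medskip\emph{Case 2: some bundle \(I\) is accepted by no agent, and some bundle \(J\) is accepted by some agent.}
Apply \Cref{lem:path} to \(I\) and \(J\). Let \(t\) be the first index for which some agent \(i\) accepts \(X_t\). It exists because \(X_\ell=J\), and \(t\ge1\) because \(X_0=I\). The bundle \(X_{t-1}\) is unsafe for everyone, so every agent values \(X_{t-1}\cap X_t\) at zero. This set also lies in \(\lowerstar X_t\), so \(X_t\) is robust for no agent. Replace \(I,J\) in the partition by \(X_t,Y_t\), and give \(X_t\) to agent \(i\). Then (i) and~(ii) hold with \(Q=\{i\}\).
\end{proof}

Thresholding extends this to a guarantee for all valuations. It is a constrained, discrete counterpart of the minMax guarantee of Bogomolnaia and Moulin~\cite{bogomolnaia-moulin}. Define
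\[
\mu_i=\min_{(P_1,\ldots,P_n)\text{ feasible}}\ \max_{1\le j\le n}\ \vmin_i(P_j).
\]

\begin{corollary}
\label{cor:share}
Consider any number of agents with arbitrary real valuations and a common algebraic matroid that admits a feasible allocation. Some feasible allocation satisfies \(\vmax_i(A_i)\ge\mu_i\) for every agent \(i\). For a nondecreasing valuation, this means \(v_i(A_i)\ge\mu_i\).
\end{corollary}
\begin{proof}
Apply \Cref{thm:many} to the Boolean valuations \(b_i(S)=\ind{v_i(S)\ge\mu_i}\). By the definition of \(\mu_i\), some bundle of the resulting allocation is robust for \(b_i\). An agent who holds an unsafe bundle and sees a robust one violates EF1. So \(A_i\) is not unsafe for \(b_i\), which is the stated inequality.
\end{proof}

\section{Discussion}

The exchange graph of a binary matroid can be disconnected, but a pair of bases is never separated from its reverse. The reason is that each component satisfies, on its own, the cancellation identities that the Cauchy--Binet formula gives for the whole graph. Reversal is all that the two-agent and Boolean EF1 arguments require, so Larson's counterexample is no obstacle to these guarantees.

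We do not know whether every matroid whose ground set splits into two independent sets has a self-complementary component. Our proof needs determinants. By \Cref{thm:components}, a counterexample would have to be non-algebraic. More strongly, it could not be tightened to any linear constraint that still admits a feasible allocation for two agents. For algebraic matroids we obtain one self-complementary component, and it remains open whether all components have this property.

Our arguments establish existence only. An element may be moved many times in \Cref{thm:reversal}, and we have neither a polynomial bound on the number of exchanges nor an efficient algorithm for finding them. In particular, we do not prove Gabow's conjecture for linear matroids. Finally, \Cref{thm:many} uses the fact that an agent who accepts her bundle is satisfied whatever the others receive. This fails with more than two value levels, so extending \Cref{thm:two} to three or more agents with monotone valuations would need a further idea.

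\begin{thebibliography}{99}
\small

\bibitem{aigner-horev}
E.~Aigner-Horev and E.~Segal-Halevi.
Envy-free matchings in bipartite graphs and their applications to fair division.
\emph{Information Sciences}, 587:164--187, 2022.

\bibitem{equitable}
H.~Akrami, S.~Liu, R.~Raj, and L.~A. V\'egh.
Matroids are equitable.
arXiv:2507.12100, 2025.

\bibitem{berczi2024}
K.~B\'erczi, E.~R. B\'erczi-Kov\'acs, E.~Boros, F.~T. Gedefa, N.~Kamiyama, T.~Kavitha, Y.~Kobayashi, and K.~Makino.
Envy-free relaxations for goods, chores, and mixed items.
\emph{Theoretical Computer Science}, 1002:114596, 2024.

\bibitem{weighted}
K.~B\'erczi, S.~Liu, V.~Reis, and J.~Tarnawski.
Weighted equitability and matroid-constrained discrepancy.
arXiv:2608.13983, 2026.

\bibitem{berczi-matravolgyi-schwarcz}
K.~B\'erczi, B.~M\'atrav\"olgyi, and T.~Schwarcz.
Reconfiguration of basis pairs in regular matroids.
\emph{Journal of Combinatorial Theory, Series B}, 177:105--142, 2026.

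\bibitem{berczi-schwarcz}
K.~B\'erczi and T.~Schwarcz.
Exchange distance of basis pairs in split matroids.
\emph{SIAM Journal on Discrete Mathematics}, 38(1):132--147, 2024.

\bibitem{bhaskar}
U.~Bhaskar, G.~Kumar, Y.~Pandit, and Rakshitha.
Towards envy-freeness relaxations for general nonmonotone valuations.
In \emph{Proceedings of AAMAS}, pages 298--306, 2025.

\bibitem{biswas-barman}
A.~Biswas and S.~Barman.
Fair division under cardinality constraints.
In \emph{Proceedings of IJCAI}, pages 91--97, 2018. Revised version: arXiv:1804.09521.

\bibitem{bogomolnaia-moulin}
A.~Bogomolnaia and H.~Moulin.
Guarantees in fair division: General or monotone preferences.
\emph{Mathematics of Operations Research}, 48(1):160--176, 2023.

\bibitem{flocks}
G.~P. Bollen, J.~Draisma, and R.~Pendavingh.
Algebraic matroids and Frobenius flocks.
\emph{Advances in Mathematics}, 323:688--719, 2018. arXiv:1701.06384; see in particular Theorem~7 and Corollary~36.

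\bibitem{brylawski}
T.~H. Brylawski.
Some properties of basic families of subsets.
\emph{Discrete Mathematics}, 6:333--341, 1973.

\bibitem{cookson-shah}
B.~Cookson and N.~Shah.
Constrained fair allocations via partition matroid reductions.
arXiv:2608.31121, 2026.

\bibitem{dror}
A.~Dror, M.~Feldman, and E.~Segal-Halevi.
On fair division under heterogeneous matroid constraints.
\emph{Journal of Artificial Intelligence Research}, 76:567--611, 2023.

\bibitem{dubins-spanier}
L.~E. Dubins and E.~H. Spanier.
How to cut a cake fairly.
\emph{The American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem{edmonds}
J.~Edmonds.
Minimum partition of a matroid into independent subsets.
\emph{Journal of Research of the National Bureau of Standards}, 69B:67--72, 1965.

\bibitem{ercan}
E.~Ercan.
White's conjecture, exchange defects and sharp Gr\"obner bounds for matroids.
arXiv:2612.02473, 2026.

\bibitem{gabow}
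H.~N. Gabow.
Decomposing symmetric exchanges in matroid bases.
\emph{Mathematical Programming}, 10:271--276, 1976.

\bibitem{greene}
C.~Greene.
A multiple exchange property for bases.
\emph{Proceedings of the American Mathematical Society}, 39:45--50, 1973.

\bibitem{greene-magnanti}
C.~Greene and T.~L. Magnanti.
Some abstract pivot algorithms.
\emph{SIAM Journal on Applied Mathematics}, 29(3):530--539, 1975.

\bibitem{ingleton}
A.~W. Ingleton.
Representation of matroids.
In \emph{Combinatorial Mathematics and its Applications}, pages 149--167. Academic Press, 1971.

\bibitem{kotlar-ziv}
D.~Kotlar and R.~Ziv.
On serial symmetric exchanges of matroid bases.
\emph{Journal of Graph Theory}, 73(3):296--304, 2013.

\bibitem{larson}
M.~Larson.
Counterexamples to two conjectures about matroids.
arXiv:2607.02208, 2026.

\bibitem{lindstrom}
B.~Lindstr\"om.
The non-Pappus matroid is algebraic.
\emph{Ars Combinatoria}, 16B:95--96, 1983.

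\bibitem{oki-schwarcz}
T.~Oki and T.~Schwarcz.
Generalizing the multiple exchange property for matroid bases.
arXiv:2511.16021, 2025; revised 2026.

\bibitem{oxley}
J.~Oxley.
\emph{Matroid Theory}.
Oxford University Press, second edition, 2011.

\bibitem{shah-verma}
N.~Shah and P.~Verma.
Fair division under Boolean valuations: Beyond normalization.
arXiv:2608.29497, 2026.

\bibitem{white}
N.~L. White.
A unique exchange property for bases.
\emph{Linear Algebra and its Applications}, 31:81--91, 1980.

\bibitem{woodall}
D.~R. Woodall.
An exchange theorem for bases of matroids.
\emph{Journal of Combinatorial Theory, Series B}, 16:227--228, 1974.

\end{thebibliography}

\end{document}
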